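# Reinforcement Learning from Partial Observation without Realizability: The Optimal Cost of Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much reward a learner must lose when a linear model of a partially observed Markov decision process (POMDP) is only approximately right. The environment may be any controlled process whose $H$ steps are each within $\zeta$ of a candidate POMDP. The candidates have transitions of rank $d$ and observation operators with left inverses of norm at most $\gamma$. Under a two-sided invertibility condition, which originates with Cai, Yang and Wang (2022) and covers tabular undercomplete POMDPs, our algorithm uses $\tilde O(\mathrm{poly}/\varepsilon^2)$ episodes and has suboptimality $\varepsilon+O(H\gamma\min\{\gamma,\sqrt d\}\,\zeta)$. The loss is thus $O(H\gamma^2\zeta)$ whatever the rank and the numbers of states, observations, and actions. Under the one-sided condition adopted in later work, the loss is $O(H\gamma\sqrt d\,\zeta)$. Both bounds are optimal, up to logarithmic factors, among learners that use polynomially many episodes.

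The proofs rest on three devices: (i) tests of an integral equation whose tolerance is proportional to the weight of the discriminator, (ii) a potential argument that charges the error of the current model to models selected later, and (iii) hard instances in which decoy states make an invertible sensor nearly useless for isolating the relevant states.

## 1 Introduction

POMDPs can be learned from polynomially many episodes when the distribution of the observation determines the distribution of the state (Jin et al., 2020a; Liu et al., 2022a). Cai et al. (2022) extended this principle to infinite spaces through linear function approximation, and later work weakened their structural assumptions. The main guarantees of this theory assume realizability: some candidate model describes the environment exactly. In applications, the features are approximate, the state omits some variables, and the sensor has a little memory.

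Approximation error needs different treatment from sampling error. An exploration argument may multiply sampling error by powers of the rank and the number of actions, because more data compensates. No amount of data compensates for the same multiplier on approximation error. Enlarging the model to fit the environment better can then make the guarantee worse. So the basic question is which multiplier is unavoidable.

We answer this question. With total reward in $[0,1]$ and per-step error $\zeta$, the smallest worst-case loss attainable from polynomially many episodes is as follows.

| Condition on the candidates | Optimal loss |
|---|---|
| Two-sided invertibility | $\tilde\Theta(H\gamma\min\{\gamma,\sqrt d\}\,\zeta)$ |
| One-sided invertibility | $\tilde\Theta(H\gamma\sqrt d\,\zeta)$ |

The contribution has three parts. First, we give an algorithm that attains both rates. It competes with the best history-dependent policy of the actual environment, and it need not know $\zeta$. Second, we prove matching lower bounds with two actions, for $H$ and $\gamma$ at least logarithmic in the number of episodes. Third, the two rates separate the two conditions. Cai et al. (2022) assume that the sensor is also invertible on state distributions conditioned on the future. This is unnecessary under realizability, but without realizability it removes the dimension from the loss.

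### 1.1 Related Work

We build on two ideas of Cai et al. (2022): the finite-memory Bellman operator, and the use of the previous observation as an instrument. Wang et al. (2022) study unknown low-rank features under both past and future sufficiency, and Uehara et al. (2022) develop value bridge functions. Chen et al. (2022) and Liu et al. (2022b) treat general predictive state representations by likelihood methods, with no condition of the backward kind. Chen et al. (2023) prove lower bounds in the realizable case.

The confidence sets of such methods can be widened to tolerate an inexact model (see Liu et al., 2022b). The added width then passes through the same potential argument as the sampling error, and it acquires powers of the rank and the number of actions. To our knowledge, neither a dimension-free loss nor a matching lower bound was known for these classes.

Under full observability, Jin et al. (2020b) analyze approximately linear MDPs. Du et al. (2020) and Lattimore et al. (2020) identify a $\sqrt d$ barrier for approximately linear values. Dimension-free losses are known for state aggregation (Dong et al., 2019) and under coverability (Amortila et al., 2024). The last work is closest in spirit, since it restricts regression to the states where two candidates disagree. In our setting such states are hidden, and they can be selected only through a signed inverse of a sensor that is itself inexact. Subramanian et al. (2022) bound the loss from planning with a given approximate information state.

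Our discriminators are indexed by candidate models, as in Yatracos (1985). The lower bound uses a combination lock (Krishnamurthy et al., 2016) and the polynomial designs of Nisan and Wigderson (1994).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$. Distributions are identified with their densities, and integrals over discrete spaces are sums. The bracket $\langle\cdot,\cdot\rangle$ denotes both the Euclidean inner product and the integral of a product. The notation $\tilde O$ hides logarithmic factors.

## 2 Background

### 2.1 Environments and POMDPs

At each step $h\in[H]$, the learner sees $o_h$ and takes an action $a_h$ from a set of size $A$. The history through $(o_h,a_h)$ is denoted by $\tau_h$. An *environment* specifies the law of $o_h$ given $\tau_{h-1}$, with no further restriction, and it restarts in each episode. The reward $R(\tau_H)\in[0,1]$ is a known function. A policy is a collection of distributions $\pi(a\mid\tau_{h-1},o_h)$. Its value is $J(\pi)$, and $J^*=\sup_\pi J(\pi)$.

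The learner has a finite class $\Theta$ of POMDPs with transitions $\mathcal T_h^\theta(s'\mid s,a)$ and emissions $\mathcal E_h^\theta(o\mid s)$. The value of $\pi$ in model $\theta$ is $J(\theta,\pi)$, and $\pi_\theta$ is a fixed optimal policy of $\theta$.

Spaces may depend on the step. After adding dummy steps, we take the states and observations at steps $0$, $1$, and $H+1$ to be constants. The dummy action $a_0$ has no effect and is uniform under every policy.

**Definition 2.1 (Closeness).** The environment is *$\zeta$-close* to $\theta$ if it can be generated together with auxiliary states, in the order $s_1,o_1,a_1,s_2,\dots$, by policy-independent kernels that satisfy
$$
\|\mathrm{law}(o_h\mid\text{past},s_h)-\mathcal E^\theta_h(\cdot\mid s_h)\|_1\le\zeta,
$$
$$
\|\mathrm{law}(s_{h+1}\mid\text{past},s_h,o_h,a_h)-\mathcal T^\theta_h(\cdot\mid s_h,a_h)\|_1\le\zeta .
$$
Here the past consists of all earlier states, observations, and actions.

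The definition covers inexact kernels, approximate state abstractions, and sensors with memory. We use it through the following *replacement principle*. Suppose a variable bounded by $b$ in absolute value depends on $j$ further draws of states or observations. Replacing these draws by those of $\theta$, from last to first, changes its conditional mean by at most $jb\zeta$. Applied to $R-1/2$, this gives
$$
|J(\pi)-J(\theta,\pi)|\le H\zeta. \tag{2.1}
$$

### 2.2 Linear Function Approximations

The following assumptions concern the candidates only. Each is imposed for all $\theta\in\Theta$ and all steps.

**Assumption 2.2 (Low Rank).** We have
$$
\mathcal T_h^\theta(s'\mid s,a)=\sum_{i=1}^d\phi^\theta_{h,i}(s,a)\,\psi^\theta_{h+1,i}(s'),
$$
where the $\psi^\theta_{h+1,i}$ are densities and $|\phi^\theta_{h,i}|\le1$.

Every kernel of rank at most $d$ has this form: take a barycentric spanner of the closure of its rows (Awerbuch and Kleinberg, 2008).

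Fix a window length $m\ge1$, and let $\omega_h=(o_h,a_h,\dots,o_{h+m-1})$, truncated at $o_{H+1}$. For $m=1$, this is just $o_h$. Let $\mathbb O_h^\theta$ be the linear operator that maps the law of $s_h$ to the law of $\omega_h$ in model $\theta$ under uniform actions.

**Assumption 2.3 (One-Sided Invertibility).** There is an integral operator $\mathbb Z_h^\theta$, with kernel $\mathcal Z_h^\theta$, such that
$$
\sup_\omega\int|\mathcal Z_h^\theta(s,\omega)|\,ds\le\gamma,\qquad
\mathbb Z_h^\theta\mathbb O_h^\theta\psi^\theta_{h,i}=\psi^\theta_{h,i}\quad\text{for all }i.
$$

Necessarily $\gamma\ge1$. At the dummy steps we take $\mathcal Z_h^\theta=1$.

**Assumption 2.4 (Two-Sided Invertibility).** In addition, $m=1$ and $\mathbb Z_h^\theta\mathbb O_h^\theta$ fixes every product $\psi^\theta_{h,i}(\cdot)\,\phi^\theta_{h,j}(\cdot,a)$.

Assumption 2.3 is a form of the future-sufficiency or revealing condition of Chen et al. (2022, 2023). Assumption 2.4 extends the inversion to laws of $s_h$ conditioned on the next state. Appendix A gives examples.

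## 3 Algorithm

Section 3.1 defines the residual of a candidate model, Section 3.2 constructs the tests, and Section 3.3 combines them with optimism. Throughout, the environment is $\zeta$-close to some $\theta^*\in\Theta$. We set
$$
\kappa=(4m+2)\gamma\zeta,\qquad \Phi_h=\phi^{\theta^*}_{h-1}(s_{h-1},a_{h-1})\in[-1,1]^d .
$$
The expectation $\mathbb E_{\pi,h}$ refers to the environment when actions before step $h$ follow $\pi$ and all remaining actions are uniform.

### 3.1 Finite-Memory Bellman Residual

A *test* is a function $v(o,a,s')$ with finite norm $\|v\|=\sup_o\sum_a\sup_{s'}|v(o,a,s')|$. Its prediction under $\theta$ is
$$
(\mathbb P_h^\theta v)(s)=\sum_a\iint \mathcal E_h^\theta(o\mid s)\,\mathcal T_h^\theta(s'\mid s,a)\,v(o,a,s')\,do\,ds'.
$$
Its *residual* is the observable variable
$$
\xi_h^\theta(v)=\int(\mathbb P_h^\theta v)(s)\,\mathcal Z_h^\theta(s,\omega_h)\,ds
-A\int v(o_h,a_h,s)\,\mathcal Z_{h+1}^\theta(s,\omega_{h+1})\,ds. \tag{3.1}
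$$

For a reference model $\theta'$, define $u_h^{\theta',\theta}(v)\in\mathbb R^d$ as follows. Its $i$-th entry is the mean of $\xi_h^\theta(v)$ in model $\theta'$, started from $s_h\sim\psi^{\theta'}_{h,i}$ with uniform actions. This vector is linear in $v$. Under uniform actions, each term of (3.1) has mean absolute value at most $\gamma\|v\|$. Hence, for all $(s,a)$,
$$
\|u_h^{\theta',\theta}(v)\|_\infty\le2\gamma\|v\|,\qquad
|\langle\phi_{h-1}^{\theta'}(s,a),u_h^{\theta',\theta}(v)\rangle|\le2\gamma\|v\|. \tag{3.2}
$$

**Lemma 3.1 (Conditional Residual).** We have $u_h^{\theta,\theta}=0$. Moreover, for all $\theta$, $\pi$, and $v$,
$$
\bigl|\mathbb E_{\pi,h}[\xi_h^\theta(v)\mid \tau_{h-1},s_0,\dots,s_{h-1}]-\langle\Phi_h,u_h^{\theta^*,\theta}(v)\rangle\bigr|\le\kappa\|v\|.
$$

Next, starting from $Q^\theta_{H+1}(\tau_H,\cdot)=R(\tau_H)$, define backward in $h$
$$
v_h^\theta[\tau](o,a,s')=\pi_\theta(a\mid\tau,o)\,Q^\theta_{h+1}((\tau,o,a),s'),\qquad
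Q_h^\theta(\tau,\cdot)=\mathbb P_h^\theta v_h^\theta[\tau].
$$
Then $0\le Q_h^\theta\le1$ and $\|v_h^\theta[\tau]\|\le1$. The next lemma adapts the value decomposition of Cai et al. (2022) to an arbitrary environment.

**Lemma 3.2 (Value Decomposition).** For every $\theta$,
$$
J(\theta,\pi_\theta)-J(\pi_\theta)=\sum_{h=1}^H\mathbb E_{\pi_\theta,h}\bigl[\xi_h^\theta(v_h^\theta[\tau_{h-1}])\bigr].
$$

Both lemmas are proved in Appendix B.

### 3.2 Model Testing via Localized Discriminators

A *discriminator* at step $h$ is a pair $(f,w)$. It assigns to each history $\tau_{h-1}$ a test $f(\tau_{h-1})$ and a weight $w(\tau_{h-1})\ge\|f(\tau_{h-1})\|$. By Lemma 3.1, the variable $\xi_h^{\theta^*}(f)-\kappa w$ has nonpositive mean. We therefore allow a discriminator the tolerance $\kappa\,\mathbb E w$. If a total weight $\Lambda$ is divided among tests of many different models, their tolerances sum to only $\kappa\Lambda$.

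For a target accuracy $\varepsilon\in(0,1)$, set
$$
\eta=\frac{\varepsilon}{8H},\qquad D=\Bigl\lceil4d\log_2\frac{8\gamma d}{\eta}\Bigr\rceil,\qquad K=2HD .
$$
Fix $h$. For each pair $(\theta',\theta)$, choose a finite set $\mathcal V^{\theta',\theta}$ of tests of norm at most one, including $0$, whose images under $u_h^{\theta',\theta}$ form an $\eta$-net in $\ell^1$ of $\{u_h^{\theta',\theta}(v):\|v\|\le1\}$. This is possible by (3.2).

Each list $(\theta';\vartheta_1,\dots,\vartheta_r)$ of candidates with $1\le r\le K$ generates at most $r$ discriminators, by one of two constructions. Ties are broken in a fixed order.

**Instrumental Discriminators.** For each state $s$ at step $h-1$, let $(i_s,v_s,a_s)$ attain
$$
M(s)=\max_{i\in[r],\ v\in\mathcal V^{\theta',\vartheta_i},\ a}\ \langle\phi_{h-1}^{\theta'}(s,a),u_h^{\theta',\vartheta_i}(v)\rangle. \tag{3.3}
$$
Thus $M(s)$ is the largest error at $s$ of any model on the list. For $i\in[r]$, define
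$$
f_i=A\int\mathbf 1\{i_s=i,\ a_s=a_{h-1}\}\,\mathcal Z^{\theta'}_{h-1}(s,o_{h-1})\,v_s\,ds,
$$
$$
w_i=A\int\mathbf 1\{i_s=i,\ a_s=a_{h-1}\}\,|\mathcal Z^{\theta'}_{h-1}(s,o_{h-1})|\,ds .
$$
Each model is thereby tested only on the hidden states where it is the worst on the list.

**Geometric Discriminators.** For $i\in[r+1]$, let $\mathcal C_i\subset\mathbb R^d$ be the convex hull of the centered Euclidean ball of radius $\eta/(3d)$ and the vectors $\pm u_h^{\theta',\vartheta_j}(v)$ with $i\le j\le r$ and $v\in\mathcal V^{\theta',\vartheta_j}$.

If $\mathcal C_1\not\subset3\sqrt d\,\mathcal C_2$, the list generates nothing. Otherwise, for each $v\in\mathcal V^{\theta',\vartheta_1}$, linearity lets us fix tests $v^{(2)},\dots,v^{(r)}$ with
$$
\sum_{i\ge2}\|v^{(i)}\|\le3\sqrt d,\qquad
\Bigl\|u_h^{\theta',\vartheta_1}(v)-\sum_{i\ge2}u_h^{\theta',\vartheta_i}(v^{(i)})\Bigr\|_1\le\eta. \tag{3.4}
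$$
Given $\tau_{h-1}$, let $v$ be the net point that approximates $v_h^{\vartheta_1}[\tau_{h-1}]$. For $i\ge2$, define
$$
f_i=A\,\pi_{\vartheta_1}(a_{h-1}\mid\tau_{h-2},o_{h-1})\,v^{(i)},\qquad w_i=\|f_i\|.
$$

If Assumption 2.4 holds and $\gamma\le\sqrt d$, we use the instrumental construction and set $\Lambda=\gamma$. Otherwise we use the geometric one and set $\Lambda=3\sqrt d$. Let $\mathcal F_h$ collect the discriminators of all lists. Then $|\mathcal F_h|\le K^2|\Theta|^{K+1}$, and all weights are at most $A\Lambda$.

### 3.3 Online Exploration via Optimism

For a failure probability $\delta\in(0,1)$, set
$$
\beta=\frac{\varepsilon}{16HK},\qquad
n=\Bigl\lceil\frac{18A^4\gamma^2\Lambda^2}{\beta^2}\log\frac{4HK^3|\Theta|^{K+2}}{\delta}\Bigr\rceil .
$$

**Algorithm 1 (Optimism with Localized Integral Equations).** Start with $\Theta_1=\Theta$. For $k=1,\dots,K$:

1. Choose $\theta_k\in\arg\max_{\theta\in\Theta_k}J(\theta,\pi_\theta)$, or any model if $\Theta_k$ is empty. Set $\pi_k=\pi_{\theta_k}$.
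2. For each $h\in[H]$, collect $n$ episodes that follow $\pi_k$ before step $h-1$ and act uniformly from then on. Let $\hat{\mathbb E}_{k,h}$ be their empirical mean.
3. Let $\Theta_{k+1}$ consist of the $\theta\in\Theta_k$ such that
$$
\hat{\mathbb E}_{k,h}[\xi_h^\theta(f)-\kappa w]\le\beta\quad\text{for all }h\in[H],\ (f,w)\in\mathcal F_h .
$$

Finally, run each $\pi_k$ for $\lceil8\varepsilon^{-2}\log(4K/\delta)\rceil$ episodes, and return the policy $\hat\pi$ with the largest average reward.

## 4 Theory

### 4.1 The Optimal Approximation Factor

**Theorem 4.1 (Upper Bound).** Suppose that Assumptions 2.2 and 2.3 hold and that the environment is $\zeta$-close to a member of $\Theta$. Algorithm 1 uses
$$
\tilde O\bigl(H^7d^5A^4\gamma^2\log(2|\Theta|/\delta)/\varepsilon^2\bigr)
$$
episodes. With probability at least $1-\delta$, its output satisfies $J^*-J(\hat\pi)\le\varepsilon+B\zeta$, where
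$$
B=\begin{cases}43\,H\gamma\min\{\gamma,\sqrt d\}&\text{if Assumption 2.4 also holds},\\ 43\,mH\gamma\sqrt d&\text{otherwise.}\end{cases}
$$

Every environment is $2$-close to every model. So the next corollary assumes nothing about the environment.

**Corollary 4.2 (Unknown Error).** Let $\zeta^*$ be the infimum of the $\zeta$ for which the environment is $\zeta$-close to a member of $\Theta$. Without knowing $\zeta^*$, one can attain $J^*-J(\hat\pi)\le3\varepsilon+2B\zeta^*$ with probability at least $1-\delta$. The episode bound is the same up to logarithmic factors.

**Theorem 4.3 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $N\ge1$ and $\ell=\lceil\log_2(17NH)\rceil$. Suppose that $H\ge4\ell$, $\gamma\ge12\ell$, $d\ge9$, and $\zeta>0$.

(a) There is a class of $2^\ell$ POMDPs, with two actions and at most $d$ states per step, that satisfies Assumptions 2.2–2.4 and for which the following holds. For every learner that uses at most $N$ episodes, there is an environment $\zeta$-close to a member of the class in which, with probability at least $1/2$,
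$$
J^*-J(\hat\pi)\ge c\min\Bigl\{1,\ \frac{H\gamma\min\{\gamma,\sqrt d\}\,\zeta}{\ell^2}\Bigr\}.
$$

(b) There is a class of $2^\ell$ finite POMDPs with two actions, satisfying Assumptions 2.2 and 2.3 with $m=1$, for which the same statement holds with the bound $c\min\{1,H\gamma\sqrt d\,\zeta/\ell^2\}$.

When $N$ is polynomial in the parameters, $\ell$ is logarithmic. For fixed $m$, the two theorems then agree in $H$, $\gamma$, $d$, and $\zeta$ simultaneously. One factor $\gamma$ is the cost of reading the consequence of a transition through the sensor. The factor $\min\{\gamma,\sqrt d\}$ is the cost of isolating the states from which the transition starts.

These results are statistical. Algorithm 1 is not computationally efficient, and we have not optimized its polynomial. Its episode bound involves $\log|\Theta|$, which Cai et al. (2022) avoid by assuming a known linear structure on the observations.

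The lower bound uses sensor errors that depend on the history. For tabular models, some such dependence is necessary. A memoryless perturbation of size $\zeta\le1/(2\gamma)$ leaves an undercomplete sensor invertible with norm $2\gamma$, so it is realizable in a slightly larger class.

### 4.2 Proof Sketch

Define the error of round $k$ at step $h$ by
$$
e_{k,h}=\mathbb E_{\pi_k,h}\bigl\langle\Phi_h,u_h^{\theta^*,\theta_k}(v_h^{\theta_k}[\tau_{h-1}])\bigr\rangle .
$$
If $\theta^*\in\Theta_k$, then (2.1), optimism, and Lemmas 3.1 and 3.2 give
$$
J^*-J(\pi_k)\le H\zeta+H\kappa+\sum_{h=1}^He_{k,h}. \tag{4.1}
$$
The usual argument compares $\pi_k$ with earlier policies, and this change of measure multiplies $\zeta$ by the dimension. We instead compare $\theta_k$ with *later models*, which have passed the tests on the data of $\pi_k$ itself.

**Lemma 4.4 (Statistical Guarantee).** Suppose $\kappa\le1$. With probability at least $1-\delta/2$, the model $\theta^*$ is never eliminated, and
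$$
\mathbb E_{\pi_k,h-1}\langle\Phi_h,u_h^{\theta^*,\theta_j}(f)\rangle\le2\kappa\,\mathbb E_{\pi_k,h-1}[w]+2\beta
$$
for all $k<j\le K$, $h\in[H]$, and $(f,w)\in\mathcal F_h$.

The remaining lemmas hold on this event, for each fixed $h$. Let $M_k$ be the function (3.3) for the list $(\theta^*;\theta_k,\dots,\theta_K)$, and let $M_{K+1}=0$. Then $2\gamma\ge M_1\ge\dots\ge M_{K+1}$. Define
$$
\mu_k=\mathbb E_{\pi_k,h-1}\bigl[\mathcal T_{h-2}^{\theta^*}(\cdot\mid s_{h-2},a_{h-2})\bigr],\qquad F=16\gamma^2\zeta+2K\beta,
$$
where $\mu_k$ is the point mass on $s_0$ if $h=1$.

**Lemma 4.5 (Envelope of Errors).** With instrumental discriminators, $\langle\mu_k,M_{k+1}\rangle\le F$ for every $k\in[K]$.

The maximum over models is inside the integral, yet the coefficient of $\zeta$ does not depend on their number.

**Lemma 4.6 (Telescope of Envelopes).** With instrumental discriminators, there is a set $I_h$ of at most $D$ rounds such that every $\mathcal J\subset[K]\setminus I_h$ satisfies
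$$
\sum_{k\in\mathcal J}e_{k,h}\le|\mathcal J|(F+2\gamma\zeta+2\eta)+DF .
$$

**Lemma 4.7 (Geometric Comparison).** With geometric discriminators, all but at most $D$ rounds satisfy $e_{k,h}\le6\sqrt d\,\kappa+2\eta+2K\beta$.

Appendix C derives Theorem 4.1 from these lemmas, which are proved in Appendix D. Appendix E proves Theorem 4.3.

## A Examples

**Tabular Undercomplete POMDPs.** Suppose there are $S$ states and every emission matrix has a left inverse of $\ell^1$ operator norm at most $\gamma$. Taking the $\psi_i$ to be point masses gives Assumptions 2.2–2.4 with $d=S$.

**Linear Kernel POMDPs.** In Appendix A of Cai et al. (2022), the transitions are $u(s')^\top M_{h,a}v(s)$, and the sensor is inverted on the span of all $u_i$ and $u_iv_j$. This gives Assumptions 2.2–2.4 with $d=\dim u$. Their general assumption is slightly weaker than Assumption 2.4, since it concerns only the priors that some policy reaches.

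**Infinite Classes.** Replace the class by a $\nu$-net under the largest $L^1$ distance between corresponding rows of the kernels. This increases $\zeta$ by at most $\nu$, so $\nu=\varepsilon/B$ suffices. For tabular models with $O$ observations, it gives $\log|\Theta|=\tilde O(H(S^2A+SO))$.

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Run model $\theta$ from $s_h\sim\psi=\psi^\theta_{h,i}$. By Assumption 2.3, the first term of (3.1) has mean $\langle\mathbb P_h^\theta v,\psi\rangle$.

Given $(s_h,o_h,a_h)$, the law of $s_{h+1}$ lies in the span of the $\psi^\theta_{h+1,j}$. The second integral in (3.1) therefore has conditional mean $\int v(o_h,a_h,s')\mathcal T_h^\theta(s'\mid s_h,a_h)\,ds'$. Multiplying by $A$ and averaging over $a_h$, $o_h$, and $s_h$ gives $\langle\mathbb P_h^\theta v,\psi\rangle$ again. Hence $u_h^{\theta,\theta}=0$.

For the inequality, we replace all draws from $s_h$ onward by those of $\theta^*$. The first term of (3.1) is bounded by $\gamma\|v\|$ and depends on at most $2m$ draws, so its mean changes by at most $2m\gamma\zeta\|v\|$.

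Given everything through $a_h$, the second term is bounded by $A\gamma\sup_{s'}|v(o_h,a_h,s')|$ and depends on at most $2m$ further draws. This bound averages to at most $\gamma\|v\|$ over the uniform $a_h$, so replacing these draws costs $2m\gamma\zeta\|v\|$. What remains after averaging is a function of $(s_h,o_h)$ bounded by $\gamma\|v\|$. Replacing those two draws costs $2\gamma\zeta\|v\|$.

The total cost is $\kappa\|v\|$. After all replacements, the conditional mean is $\langle\Phi_h,u_h^{\theta^*,\theta}(v)\rangle$ by Assumption 2.2. ∎

### B.2 Proof of Lemma 3.2

Let $X_h=\int Q_h^\theta(\tau_{h-1},s)\mathcal Z_h^\theta(s,\omega_h)\,ds$. By definition,
$$
\xi_h^\theta(v_h^\theta[\tau_{h-1}])=X_h-A\,\pi_\theta(a_h\mid\tau_{h-1},o_h)\,X_{h+1}.
$$
By importance weighting, its mean under $\mathbb E_{\pi_\theta,h}$ is $\mathbb E_{\pi_\theta,h}X_h-\mathbb E_{\pi_\theta,h+1}X_{h+1}$. The sum telescopes, with $X_1=J(\theta,\pi_\theta)$ and $X_{H+1}=R$. ∎

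## C Proofs of Theorem 4.1 and Corollary 4.2

We may assume $B\zeta\le1$, which implies $\kappa\le1$. Work on the event of Lemma 4.4, and note that $2H\eta+4HK\beta=\varepsilon/2$.

With instrumental discriminators, let $\mathcal J=[K]\setminus\bigcup_hI_h$, so that $|\mathcal J|\ge HD$. By Lemma 4.6, some $k\in\mathcal J$ satisfies
$$
\sum_he_{k,h}\le(H+1)F+2H\gamma\zeta+2H\eta\le34H\gamma^2\zeta+\varepsilon/2 .
$$
Here $\kappa=6\gamma\zeta$, so (4.1) gives $J^*-J(\pi_k)\le41H\gamma^2\zeta+\varepsilon/2$.

With geometric discriminators, some round satisfies Lemma 4.7 for every $h$, because $K>HD$. Since $\kappa\le6m\gamma\zeta$, (4.1) gives $J^*-J(\pi_k)\le43mH\gamma\sqrt d\,\zeta+\varepsilon/2$.

By Hoeffding's inequality, all the final reward averages are accurate to $\varepsilon/4$ with probability at least $1-\delta/2$. The final selection then loses at most $\varepsilon/2$. The number of episodes is $O(KHn)$, which has the stated order because $K=\tilde O(Hd)$ and $\Lambda^2\le9d$. This proves the theorem.

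For the corollary, run the algorithm for every $\zeta_j=2^j\varepsilon/B$ with $j\ge0$ and $B\zeta_j\le1$. Estimate the value of each output to accuracy $\varepsilon/2$ and return the best, dividing $\delta$ among these steps. If some $\zeta_j$ exceeds $\zeta^*$, the smallest such value has $B\zeta_j\le\varepsilon+2B\zeta^*$, and the claim follows. Otherwise $2B\zeta^*>1$, and the claim is trivial. ∎

## D Proofs for Section 4.2

### D.1 Proof of Lemma 4.4

The variable $Y=\xi_h^\theta(f)-\kappa w$ satisfies
$$
|Y|\le((A+1)\gamma+1)A\Lambda\le3A^2\gamma\Lambda .
$$
Given the earlier rounds, the episodes of batch $(k,h)$ are i.i.d. with expectation operator $\mathbb E_{\pi_k,h-1}$. Apply Hoeffding's inequality and a union bound over $k$, $h$, $\theta$, and $\mathcal F_h$. With probability at least $1-\delta/2$, all empirical means are within $\beta$ of their expectations.

For $\theta^*$, Lemma 3.1 gives $\mathbb EY\le0$, so $\theta^*$ survives. For $j>k$, the model $\theta_j$ has passed the tests of round $k$, so its variable has $\mathbb EY\le2\beta$. Applying Lemma 3.1 to $\theta_j$ gives the claim. ∎

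The class $\mathcal F_h$ was fixed in advance and includes every list. We may therefore use lists formed from the random iterates.

### D.2 Proof of Lemma 4.5

The case $k=K$ is trivial. Otherwise, take the discriminators of the list $(\theta^*;\theta_{k+1},\dots,\theta_K)$. Let $u_s$ be the vector that attains (3.3), and write $\phi$, $\mathcal E$, and $\mathcal Z$ for the objects of $\theta^*$ at step $h-1$. Define
$$
G(\tilde s,o)=\int\mathcal Z(s,o)\,\langle\phi(\tilde s,a_s),u_s\rangle\,ds .
$$
By (3.2), $|G|\le2\gamma^2$.

Apply Lemma 4.4 to each model on the list with its own discriminator, and sum. Since $a_{h-1}$ is uniform, the left sides sum to $\mathbb E\,G(s_{h-1},o_{h-1})$. The expected weights sum to $\mathbb E\int|\mathcal Z(s,o_{h-1})|\,ds\le\gamma$. Thus
$$
\mathbb E\,G(s_{h-1},o_{h-1})\le2\kappa\gamma+2K\beta=12\gamma^2\zeta+2K\beta .
$$

Now replace the draws of $s_{h-1}$ and $o_{h-1}$ by those of $\theta^*$, at cost $4\gamma^2\zeta$. The expectation becomes
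$$
\iint\mu_k(\tilde s)\,\mathcal E(o\mid\tilde s)\,G(\tilde s,o)\,d\tilde s\,do
=\int\sum_{j=1}^du_{s,j}\,\bigl[\mathbb Z\mathbb O\bigl(\mu_k\,\phi_j(\cdot,a_s)\bigr)\bigr](s)\,ds .
$$
The density $\mu_k$ lies in the span of the $\psi^{\theta^*}_{h-1,i}$. By Assumption 2.4, the right side equals
$$
\int\mu_k(s)\langle\phi(s,a_s),u_s\rangle\,ds=\langle\mu_k,M_{k+1}\rangle. \qquad ∎
$$

### D.3 Proof of Lemma 4.6

The net property and replacement of the draw of $s_{h-1}$ give
$$
e_{k,h}\le\mathbb E_{\pi_k,h}M_k(s_{h-1})+\eta\le\langle\mu_k,M_k\rangle+2\gamma\zeta+\eta .
$$
Let $\Delta_k=M_k-M_{k+1}$, which takes values in $[0,2\gamma]$. By Lemma 4.5,
$$
e_{k,h}\le F+2\gamma\zeta+\eta+\langle\mu_k,\Delta_k\rangle. \tag{D.1}
$$

Each $\mu_k$ is a combination of the densities $\psi^{\theta^*}_{h-1,i}$ with coefficient vector in $[-1,1]^d$. Lemma F.1 provides a set $I_h$ of size at most $D$ with the following property. For $k\notin I_h$, the density $\mu_k$ is within $\eta/(2\gamma)$ in $L^1$ of some $\sum_{i\in I_h,\,i<k}\alpha_i\mu_i$ with $|\alpha_i|\le1$. Since $\mu_i$ and $\Delta_k$ are nonnegative,
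$$
\sum_{k\in\mathcal J}\langle\mu_k,\Delta_k\rangle
\le|\mathcal J|\eta+\sum_{i\in I_h}\sum_{k>i}\langle\mu_i,\Delta_k\rangle
=|\mathcal J|\eta+\sum_{i\in I_h}\langle\mu_i,M_{i+1}\rangle
\le|\mathcal J|\eta+DF .
$$
Summing (D.1) over $\mathcal J$ completes the proof. ∎

### D.4 Proof of Lemma 4.7

Let $\mathcal C_1\supset\dots\supset\mathcal C_{K+1}$ be the bodies of the list $(\theta^*;\theta_1,\dots,\theta_K)$. By (3.2), they lie between the balls of radii $\eta/(3d)$ and $2\gamma\sqrt d$. By Lemma F.2, the inclusion $\mathcal C_k\subset3\sqrt d\,\mathcal C_{k+1}$ fails for at most $2d\log_2(6\gamma d^{3/2}/\eta)\le D$ rounds.

In any other round, take the discriminators of the list $(\theta^*;\theta_k,\dots,\theta_K)$, indexed by $j>k$. The net approximation and (3.4) each cost at most $\eta$, because $\|\Phi_h\|_\infty\le1$. By importance weighting,
$$
e_{k,h}\le2\eta+\sum_{j>k}\mathbb E_{\pi_k,h-1}\langle\Phi_h,u_h^{\theta^*,\theta_j}(f_j)\rangle,
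\qquad\sum_{j>k}\mathbb E_{\pi_k,h-1}[w_j]\le3\sqrt d .
$$
Lemma 4.4 now gives the claim. ∎

## E Proof of Theorem 4.3

Let $g=\gamma/3\ge4\ell$. Let $q$ be the largest power of two with $2q^2+1\le d$, so that $q\ge\sqrt d/3$. Set
$$
L=\Bigl\lfloor\frac{H-2}{2\ell}\Bigr\rfloor,\qquad
\rho=\begin{cases}\max\{\ell/q,\ 8\ell/g\}&\text{in (a)},\\ \ell/q&\text{in (b)},\end{cases}\qquad
p=\min\Bigl\{\frac1L,\frac{\zeta g}{2\rho}\Bigr\}.
$$
Then $H/(8\ell)\le L\le H/4$. It suffices to prove a loss of $Lp/8$.

### E.1 The Models

There is one model $\theta_b$ for each key $b\in\{0,1\}^\ell$, and the actions are $0$ and $1$. Starting at step 2, an episode has $L$ stages. Each stage consists of a *walk* and a *lock*, both of $\ell$ steps.

An absorbing winning state emits its own symbol. The reward is one if this symbol appears, and zero otherwise. After the last stage, a nonwinning process stays in an idle state with its own symbol.

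**The Walk.** The state is $(t,x,y)$. Initially, the type $t$ is uniform on $\{\text{real},\text{decoy}\}$, the element $x\in\mathbb F_q$ is independent and uniform, and $y=0$. Action $a$ replaces $y$ by $xy+a$. A word $\mathbf a\in\{0,1\}^\ell$ therefore produces the value $P_{\mathbf a}(x)=\sum_ja_jx^{\ell-j}$.

- A real state emits $(x,y,0)$ with probability $1/g$, and $\bot$ otherwise.
- A decoy emits $(x,y,0)$ and $(x,y,1)$ with probability $1/(4\ell)$ each, and $\bot$ otherwise.

**The Lock.** The state is $z\in\{0,1\}$. If the walk was real and its final value equals $P_b(x)$, the lock starts at $z=1$ with probability $p$. In all other cases it starts at $z=0$.

The $j$-th lock action preserves $z$ if it equals $b_j$, and sets $z=0$ otherwise. If $z=1$ after all $\ell$ actions, the process wins. Otherwise it proceeds to the next stage. The lock sensor emits a sign $\sigma\in\{\pm1\}$ with mean $z/g$.

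**Invertibility.** Let $\nu$ be the observation measure produced by a signed measure on the states. In the walk, the masses of the decoy and real states at $(x,y)$ are
$$
4\ell\,\nu(x,y,1)\qquad\text{and}\qquad g\,[\nu(x,y,0)-\nu(x,y,1)].
$$
In the lock, state $1$ has mass $g[\nu(+1)-\nu(-1)]$, and the two states have total mass $\nu(+1)+\nu(-1)$. Winning and idle states are read directly. These formulas give left inverses of norm at most $3g=\gamma$. There are at most $2q^2+1\le d$ states per step, so Assumptions 2.2–2.4 hold. This is the class for (a).

For (b), include the walk observation in the state, sampled in advance from the same sensor. Whenever it differs from $\bot$, change the type to decoy before applying the transition. The law of the next walk state is a mixture of the winning state and the $2q^2$ distributions $\delta_{(t,x,y)}\otimes\mathcal E(\cdot\mid t,x,y)$. So the rank is still at most $d$. The same formulas recover the mixture weights, which gives Assumption 2.3 with the same $\gamma$.

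### E.2 The Environments

Suppose the process has not won and the current walk used a word $\mathbf a\ne b$. We claim that, at the start of the lock,
$$
\Pr(z=1\mid\text{observed history})\le p\min\{\rho,1\}. \tag{E.1}
$$
Actions depend only on the observed history, so the posterior of the initial pair $(t,x)$ is proportional to its prior times the likelihood of the observations.

If all walk observations were $\bot$, then $x$ is still uniform. The nonzero polynomial $P_{\mathbf a}-P_b$ has fewer than $\ell$ roots, which gives the bound $p\ell/q$.

Otherwise, some $j\ge1$ observations differed from $\bot$. In (b), the type is then decoy. In (a), the element $x$ is known, and the posterior odds of real against decoy are at most
$$
(4\ell/g)^j\,\bigl(1-1/(2\ell)\bigr)^{-\ell}\le8\ell/g .
$$
This proves (E.1).

The environment $\mathcal W_b$ agrees with $\theta_b$ except during such a lock. There, let $r$ be the current posterior probability of $z=1$ given the observed history, computed recursively in $\mathcal W_b$. The environment emits $\sigma$ with mean $(z-r)/g$.

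Given the observed history, $\sigma$ is then exactly a fair sign. Bayes' rule updates $r$ to
$$
r\bigl(1+\sigma(1-r)/g\bigr)\le r(1+1/g),
$$
and an action either preserves $r$ or sets it to zero. Since $(1+1/g)^\ell\le2$, throughout the lock we have
$$
r\le2p\min\{\rho,1\}. \tag{E.2}
$$
The sensor differs from that of $\theta_b$ by $r/g\le2p\rho/g\le\zeta$ in $L^1$. Hence $\mathcal W_b$ is $\zeta$-close to $\theta_b$.

### E.3 Indistinguishability

Say that $b$ is *played* when the $\ell$ actions of some walk or lock equal $b$. Let $\mathcal W_0$ be the process with the same walks, fair signs in every lock, and no wins. It does not depend on $b$, and it agrees with $\mathcal W_b$ until $b$ is played.

Playing $b$ everywhere wins each stage with probability $p/2$ in (a). In (b), the real type must also survive the walk, which has probability $(1-1/g)^\ell\ge3/4$. So each stage is won with probability at least $3p/8$. Using $Lp\le1$ and $1-e^{-x}\ge x-x^2/2$, in both cases
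$$
J^*\ge1-e^{-3Lp/8}\ge Lp/4 .
$$

For a policy $\pi$, let $\nu_\pi(b)$ be the probability that it plays $b$ in $\mathcal W_0$. Condition on the history when $b$ is first played in $\mathcal W_b$. The current stage is then won with probability at most $2p$: this follows from (E.2) if $b$ was played in a lock, and from the entry probability $p$ if it was played in a walk. Each later stage is won with probability at most $p$. Therefore
$$
J(\pi)\le2Lp\,\nu_\pi(b),
$$
and the loss is at least $Lp/8$ whenever $\nu_\pi(b)\le1/16$. Since $\sum_b\nu_\pi(b)\le2L$, at most $32L$ keys violate this condition.

Finally, run the learner in $\mathcal W_0$. It plays at most $2LN$ keys, and its output violates the condition for at most $32L$ more. Together these number at most $17NH/2\le2^{\ell-1}$. Hence some fixed key $b$ avoids both sets with probability at least $1/2$. On that event, the coupled run in $\mathcal W_b$ returns the same policy, whose loss is at least $Lp/8$. ∎

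## F Auxiliary Lemmas

**Lemma F.1.** For any $c_1,\dots,c_K\in[-1,1]^d$, there is $I\subset[K]$ with $|I|\le D$ such that each $c_k$ with $k\notin I$ is within $\eta/(2\gamma)$ in $\ell^1$ of some $\sum_{i\in I,\,i<k}\alpha_ic_i$ with $|\alpha_i|\le1$.

*Proof.* Scan the indices in order, and add $k$ to $I$ whenever the property fails for it. Suppose that $D$ indices are added, and let $\Gamma=8\gamma d/\eta$.

The $2^D$ subset sums of these vectors lie in $[-D,D]^d$. This cube is covered by at most $(D\Gamma)^d$ cubes of side $\eta/(2\gamma d)$. Since $D\le\Gamma^2$ and $2^D\ge\Gamma^{4d}$, two distinct subsets have sums in the same small cube. The largest index in their symmetric difference then had the stated property when it was scanned, a contradiction. ∎

The second lemma uses the classical argument of John (1948).

**Lemma F.2.** Let $\mathcal C_1\supset\dots\supset\mathcal C_{K+1}$ be symmetric convex bodies in $\mathbb R^d$, lying between the centered balls of radii $r_0$ and $r_1$. Then $\mathcal C_k\not\subset3\sqrt d\,\mathcal C_{k+1}$ for at most $2d\log_2(r_1/r_0)$ indices $k$.

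*Proof.* Let $V_k$ be the largest determinant of a matrix $\Sigma\succ0$ whose ellipsoid $\{x:x^\top\Sigma^{-1}x\le1\}$ lies in $\mathcal C_k$. Then $r_1^{2d}\ge V_1\ge\dots\ge V_{K+1}\ge r_0^{2d}$.

Let $\Sigma$ attain $V_{k+1}$, and suppose $x\in\mathcal C_k\setminus3\sqrt d\,\mathcal C_{k+1}$. Then $x^\top\Sigma^{-1}x>9d$. Put $t=1/(2d)$ and $\Sigma'=(1-t)\Sigma+txx^\top$. For every $y$,
$$
y^\top\Sigma'y\le\max\{y^\top\Sigma y,\ \langle x,y\rangle^2\}.
$$
Comparing support functions shows that the ellipsoid of $\Sigma'$ lies in $\mathcal C_k$. Moreover,
$$
\frac{\det\Sigma'}{\det\Sigma}=(1-t)^{d-1}\bigl(1-t+t\,x^\top\Sigma^{-1}x\bigr)\ge\frac12\cdot\frac92>2 .
$$
Thus $V_k\ge2V_{k+1}$ at every such index, which proves the bound. ∎
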